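# A Sharp Smoothness Threshold for Bandits with Latent Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits in which the actions steer an unobserved state through unknown nonlinear dynamics, and the only feedback is a noisy scalar reward. For stable linear dynamics with a bilinear reward, regret $\widetilde O(\sqrt T)$ against the best open-loop action sequence is known. We determine exactly how much regularity this exponent needs.

Suppose that actions are $p$-dimensional, that the dynamics contract at rate $\rho$, and that the $k$-th derivatives of the dynamics and the reward are bounded by $\exp((\kappa+o(1))k^2)$. In every latent dimension $n\ge2$, the minimax regret is $T^{1/2+o(1)}$ if and only if $\kappa=0$, and it is $T^{1-\Omega(1)}$ if and only if $\kappa<\infty$. The transition is governed by the effective dimension $\gamma=2p\kappa/\log(1/\rho)$, which does not involve $n$. A plan learned in $T$ rounds has minimax suboptimality $T^{-1/(2+\gamma)+o(1)}$ per round, and our upper and lower bounds on the regret exponent differ by at most $1/12$. Any finite number of derivatives gives minimax regret $T\exp(-\Theta(\sqrt{\log T}))$.

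## 1 Introduction

A recommendation or a treatment changes the person who receives it, and the change is rarely observed directly. Bandits with latent dynamics model this through a hidden state that responds to the actions and determines the rewards. Choi et al. [6] introduced a version with linear dynamics and a bilinear reward, and obtained regret $\widetilde O(T^{2/3})$ by explore-then-commit. Hwang, Choi, Ann and Oh [11] improved this to $\widetilde O(\sqrt T)$. They use stability to truncate the memory at $O(\log T)$ rounds, and then choose blocks of actions optimistically.

Saturation, tolerance and habituation are nonlinear effects. The truncation step of [11] works for any contracting system, but the learning step needs the truncated reward to be linear in a few parameters. A general function of the last $\log T$ actions has no such form. We therefore ask:

> *Which nonlinear latent dynamics still allow square-root regret, and which allow any polynomial rate of learning?*

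Without a latent state, a reward with $s$ bounded derivatives allows regret $\widetilde O(T^{(p+s)/(p+2s)})$ [15]. The exponent tends to $1/2$ as $s$ grows. With a latent state we find that no finite $s$ gives an exponent below one, and even infinite differentiability is not enough. What matters is whether the $k$-th derivatives grow more slowly or more quickly than $e^{\Theta(k^2)}$. Our contributions are as follows.

- **A sharp threshold.** We give necessary and sufficient conditions for regret $T^{1/2+o(1)}$ and for regret $T^{1-\Omega(1)}$ (Corollary 1). The conditions are the same with and without process noise.
- **An exact learning exponent.** At the critical growth rate, the minimax error of a learned plan is $T^{-1/(2+\gamma)+o(1)}$. The regret exponent lies between $\frac{1+\gamma}{2+\gamma}$ and $\frac{2+\gamma}{3+\max(1,\gamma)}$ (Theorem 1).
- **The rate under finite smoothness.** It is $T\exp(-\Theta(\sqrt{\log T}))$. For one derivative we also find the constant (Theorem 2).
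- **A structure theorem.** All systems in the class have rewards within $\varepsilon$ of one linear space of dimension $\varepsilon^{-\gamma-o(1)}$. They are also stably determined by their values on $\varepsilon^{-\gamma-o(1)}$ fixed action sequences (Proposition 1).

### 1.1 Related Work

**Bandits with memory and latent dynamics.** The closest works are [6, 11], whose benchmark we keep. Dynamical linear bandits [16] also have a hidden linear state. In linear and generalized linear bandits with memory [7, 14], the dependence on past actions passes through a known feature map. Here the dynamics, the reward function and the noise law are unknown and nonparametric. Our optimistic algorithm uses the blocks of [7, 11] and the least-squares confidence sets of Russo and Van Roy [18]. Its analysis uses the determinant argument of [1].

**Approximation of dynamical systems.** The approximation theory of fading-memory systems goes back to Boyd and Chua [4]. The count of action histories behind the easy half of Theorem 2 is familiar from metric entropy bounds for such systems [17]. Cohen and DeVore [8] bound Kolmogorov widths through polynomial expansions in the unknown parameters. We use this idea for the low frequencies. Their theorem needs holomorphic dependence on the parameters, which fails for our classes.

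Decomposing a transfer operator by frequency and applying nonstationary phase is a method from dynamical systems; see Baladi and Tsujii [3]. Derivative bounds $\exp(Ck^\upsilon)$ with $\upsilon<2$ appear in that field as a sufficient condition in Jézéquel's trace formula [12]. Our sampling set starts from Smolyak's sparse grids [19].

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the supremum norm, and $\|F\|_{\mathcal G}=\max_{\mathcal G}|F|$. The first coordinate of $u$ is $u^1$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Constants $c,C$ and asymptotic notation may depend on the class of systems and on fixed auxiliary parameters. They are uniform over the systems in the class.

**Problem setup.** In round $t$ the learner picks $u_t\in\mathcal U$ and observes only $r_t$, where
$$x_{t+1}=f_{w_t}(x_t,u_t),\qquad r_t=g(x_t,u_t)+z_t,\qquad x_1=0. \tag{1}$$
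The state lies in the closed unit ball $\mathcal X\subset\mathbb R^n$. The maps $f,g$ and the noise laws are unknown.

Let $\mathrm{Val}(u_{1:T})$ be the expected total reward of a fixed action sequence, and let $\mathrm{OPT}_T=\sup\mathrm{Val}$. The *minimax regret* is
$$\mathcal R_T=\inf_{\text{policies}}\ \sup_{\text{systems}}\Big(\mathrm{OPT}_T-\mathbb E\sum_{t\le T}r_t\Big).$$
We also consider a learner that experiments for $T$ rounds and then outputs a plan $\hat u_{1:T}$. The *minimax planning error* is
$$\mathcal E_T=\inf_{\text{policies}}\ \sup_{\text{systems}}\ \frac1T\big(\mathrm{OPT}_T-\mathbb E\,\mathrm{Val}(\hat u_{1:T})\big).$$

**Assumptions.** The suprema range over the following class, specified by $n$, $p$, $\rho\in(0,1)$ and a sequence $(M_k)_{k\ge0}$ in $[1,\infty]$ with $M_0,M_1<\infty$.

**Assumption 1 (Action set).** $\mathcal U=[-1,1]^p$.

**Assumption 2 (Stability).** For every $w$, the map $f_w$ sends $\mathcal X\times\mathcal U$ into $\mathcal X$, and $\|D_xf_w\|\le\rho$ on $2\mathcal X\times\mathcal U$.

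**Assumption 3 (Noise).** The $w_t$ are i.i.d., and $f$ is measurable in $w$. The $z_t$ are i.i.d., centered, $1$-sub-Gaussian and independent of the $w_t$.

**Assumption 4 (Smoothness).** On $2\mathcal X\times\mathcal U$ we have $|g|\le M_0$. For each $k\ge1$ with $M_k<\infty$, the partial derivatives of order $k$ of $g$ and of each coordinate of each $f_w$ are continuous and bounded by $M_k$. The limit
$$\kappa=\lim_{k\to\infty}k^{-2}\log M_k\in[0,\infty]$$
exists.

Throughout, we put
$$h=\log(1/\rho),\qquad \gamma=2p\kappa/h.$$
Analytic and Gevrey classes have $\kappa=0$. The class $C^s$, where $M_k<\infty$ exactly for $k\le s$, has $\kappa=\infty$. The linear model of [6, 11] on the cube, with bounded i.i.d. process noise, lies in a class with $\kappa=0$ after a linear change of state coordinates.

## 3 Main Results

### 3.1 Response Approximation

Fix an accuracy $e^{-\ell}$ and put $m=\lceil\ell/h\rceil+1$. A *word* $\mathbf v=(v_1,\dots,v_m)\in\mathcal U^m$ lists actions with the most recent first. The *response* $F(\mathbf v)$ of a system is the mean of the last reward when $v_m,\dots,v_1$ are played from state $0$. Let $\mathcal F$ be the set of responses of all systems in the class.

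Suppose that a word is chosen before its first action is played. Coupling two trajectories through the same noise gives
$$\big|\mathbb E[\text{last reward}\mid\text{everything before the word}]-F(\mathbf v)\big|\le\sqrt nM_1\rho^{m-1}\le Ce^{-\ell}. \tag{2}$$

**Proposition 1 (Structure of responses).** *Let $\kappa<\infty$, $\bar\gamma>\gamma$ and $\eta>0$. For all large $\ell$ the following hold.*

*(a) $\mathcal F$ has a $3e^{-\ell}$-net $\mathcal F_0\subset\mathcal F$ in supremum norm with $\log|\mathcal F_0|\le e^{O(\sqrt\ell)}$.*

*(b) There is a linear space $V$ of bounded functions on $\mathcal U^m$, with $\dim V\le e^{\bar\gamma\ell}$, such that every $F\in\mathcal F$ is within $e^{-\ell}$ of $V$.*

*(c) There is a set $\mathcal G\subset\mathcal U^m$, with $|\mathcal G|\le e^{\bar\gamma\ell}$, such that, with $K=e^{\eta\ell}$,*
$$\|F-F'\|_\infty\le K\big(\|F-F'\|_{\mathcal G}+e^{-\ell}\big)\quad\text{for all }F,F'\in\mathcal F. \tag{3}$$

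**Discussion of Proposition 1.** An oscillation of frequency $e^\lambda$ can occur in $f$ or $g$ with amplitude about
$$\varepsilon=\inf_kM_ke^{-k\lambda}\approx e^{-\lambda^2/(4\kappa)}.$$
Seen from $i$ rounds earlier, its frequency is at most $e^{\lambda-hi}$. It can therefore distinguish about
$$\prod_{i\le\lambda/h}e^{p(\lambda-hi)}\approx e^{p\lambda^2/(2h)}=\varepsilon^{-\gamma}$$
action histories. Both exponents are quadratic in $\lambda$, which is why the threshold is at $k^2$.

The proof in Appendix A has two further things to control. New oscillations can enter in every round. Also, even a bounded number of frequencies per round would produce $e^{\Theta(\ell)}$ features. We remove this second loss by using that the same operator acts in every round.

Part (c) is needed in addition to (b) because a general $D$-dimensional approximation can amplify its error by about $\sqrt D$ during learning [9, 13]. This would give no bound for $\gamma\ge2$.

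### 3.2 Algorithms

A *block* consists of $m+L$ actions. Each of its last $L$ positions ends a word inside the block. We call these positions *informative* and denote their words by $\mathbf v_1(U),\dots,\mathbf v_L(U)$.

**Algorithm 1 (Block optimism).** The inputs are $\mathcal F_0$, $L$ and a radius $\beta$. Repeat the following while a full block fits in the horizon, and then play arbitrarily.

1. For each $F\in\mathcal F_0$, compute the squared loss $\mathcal L(F)=\sum(r-F(\mathbf v))^2$ over all past informative positions.
2. Form $\mathcal C=\{F\in\mathcal F_0:\mathcal L(F)\le\min\mathcal L+\beta\}$.
3. Choose $(F,U)\in\mathcal C\times\mathcal U^{m+L}$ maximizing $\sum_jF(\mathbf v_j(U))$, and play $U$.

**Algorithm 2 (Designed exploration).** The input is a set $\mathcal G$ satisfying (3).

1. Play each word of $\mathcal G$ exactly $\lceil e^{2\ell}\log T\rceil$ times, and average its last rewards.
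2. Choose $\hat F\in\mathcal F$ whose largest deviation from these averages is minimal, up to $e^{-\ell}$.
3. Output, or commit to, a sequence of the required length that maximizes the sum of $\hat F$ over its words.

**Remark 1 (Maximization oracle).** As in [11], we assume that the optimization steps can be carried out. We make no claim about running time.

### 3.3 Regret Bound

**Theorem 1.** *Let $n\ge2$, and let Assumptions 1–4 hold. Then*
$$\mathcal E_T=T^{-\frac1{2+\gamma}+o(1)}\qquad\text{and}\qquad T^{\frac{1+\gamma}{2+\gamma}-o(1)}\ \le\ \mathcal R_T\ \le\ T^{\frac{2+\gamma}{3+\max(1,\gamma)}+o(1)}.$$
*For $\gamma=\infty$ the exponents are read as limits. For the subclass without process noise, both lower bounds hold with $\gamma/2$ in place of $\gamma$.*

**Corollary 1 (Smoothness threshold).** *Let $n\ge2$. With or without process noise,*
$$\mathcal R_T=T^{1/2+o(1)}\iff\kappa=0,\qquad\qquad \mathcal R_T\le T^{1-\Omega(1)}\iff\kappa<\infty .$$

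**Theorem 2 (Finite smoothness).** *Let $n\ge2$ and $s\ge1$, and put $\lambda_T=\sqrt{2h\log T/p}$. For the class $C^s$,*
$$Te^{-(s+o(1))\lambda_T}\ \le\ \mathcal R_T\ \le\ Te^{-(1-o(1))\lambda_T}.$$

**Discussion of Theorems 1 and 2.** For $M_k=\exp(k^\upsilon)$, the regret exponent is $1/2$ for every $\upsilon<2$ and $1$ for every $\upsilon>2$. So the exponent of [11] extends far beyond linear systems and then fails abruptly. For linear systems themselves, the logarithmic factors of [11] remain sharper than our $T^{o(1)}$.

The obstacle is exploration. For every finite $\kappa$, Proposition 1(a) shows that the class has subpolynomial metric entropy. It can nevertheless hide a reward of size $\varepsilon$ among about $\varepsilon^{-\gamma}$ action sequences. Two latent coordinates suffice for this, and further coordinates do not change the planning exponent.

For $0<\gamma<\infty$ we do not determine the regret exponent exactly. The gap is $\frac{\gamma^2}{4(2+\gamma)}$ for $\gamma\le1$ and $\frac1{(2+\gamma)(3+\gamma)}$ for $\gamma\ge1$. It is at most $1/12$, and it vanishes to second order at both ends.

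### 3.4 Regret Analysis

The upper bounds follow from Proposition 1 and two lemmas.

**Lemma 1 (Block optimism).** *Let $\gamma<\bar\gamma<2$. With suitable inputs, Algorithm 1 has regret at most $T^{1/2+\bar\gamma/4+o(1)}$.*

**Lemma 2 (Designed exploration).** *Suppose that $\mathcal G$ satisfies (3) for some $K\ge1$, and that $T_0:=m|\mathcal G|\lceil e^{2\ell}\log T\rceil\le T$. Then Algorithm 2 gives*
$$\mathcal E_T\le C(Ke^{-\ell}+m/T),\qquad \mathcal R_T\le C(T_0+KTe^{-\ell}).$$

For the lower bounds we hide a cycle of $k$ actions. Any deviation from the cycle injects noise into one latent coordinate. The reward oscillates rapidly in that coordinate, so it averages to nearly zero unless almost the whole cycle is reproduced accurately.

**Lemma 3 (Hidden cycle).** *Let $n\ge2$, $\kappa>0$ and $0<\varrho<\rho$. Put $\hat h=\log(1/\varrho)$ and $\delta_k=e^{-\sqrt k}\varrho^k$. There are a constant $C_0\ge1$ and numbers*
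$$q_k=\exp\big(-p\hat hk^2/2+O(k\log k)\big)$$
*with the following property. Suppose that $k$ is large and that $\varepsilon>0$ satisfies*
$$\varepsilon\,C_0^{r+1}(r!)^2\delta_k^{-r}\le M_r\quad\text{for all }r\ge0. \tag{4}$$
*If $k^3\le T\le(k^4\varepsilon^2q_k)^{-1}$, then*
$$\min(\mathcal R_T/T,\ \mathcal E_T)\ge\frac{\varepsilon}{4k}.$$
*Without process noise the same holds with $q_k=\exp(-p\hat hk^2/4+O(k\log k))$.*

Appendix B proves these lemmas and derives both theorems. Corollary 1 is immediate from Theorem 1.

## 4 Conclusion

For contracting latent dynamics, the square-root exponent survives exactly when $\log M_k=o(k^2)$, and polynomial rates survive exactly when $\log M_k=O(k^2)$. At the critical growth rate, learning a good plan has effective dimension $2p\kappa/\log(1/\rho)$. It remains open whether the regret exponent there equals $(1+\gamma)/(2+\gamma)$. The exact planning exponent without process noise and the case $n=1$ are also open.

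## Appendix A. Proof of Proposition 1

### A.1 Frequency transport

Since $\bar\gamma>2p\kappa/h$, we can fix $\vartheta\in(0,h)$ and $0<a'<a<\vartheta^2/(4\kappa)$ such that
$$\gamma_1:=\frac{p\vartheta}{2a'}<\bar\gamma .$$
For $\kappa=0$ there is no upper restriction on $a$.

We write actions as $\cos v$, coordinatewise, with $v\in\mathbb T^p$, and regard $f_w$, $g$ and $F$ as functions of these angles. Every angle is a legal action. Functions of angles are transferred back to $\mathcal U$ by $\arccos$.

Let $\chi$ be a cutoff from Lemma 6 that equals $1$ on $\mathcal X$ and is supported in the interior of $2\mathcal X$. For $\varphi\in C(\mathbb T^n)$ define two functions on $\mathbb T^n\times\mathbb T^p$:
$$P\varphi(x,v)=\chi(x)\,\mathbb E\,\varphi(f_w(x,v)),\qquad P^\circ\varphi(x,v)=\varphi(0)\chi(x)g(x,v).$$
Freezing $v$ gives operators $P(v)$ and $P^\circ(v)$ on $C(\mathbb T^n)$, of norms at most $1$ and $M_0$. Trajectories stay in $\mathcal X$, so
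$$F(\mathbf v)=\big[P(v_m)\cdots P(v_2)P^\circ(v_1)\mathbf 1\big](0). \tag{5}$$

Put $N_j=e^{\vartheta j}$ and $C_1=2\sqrt nM_1e^\vartheta$. Let $X_j$ be the space of trigonometric polynomials on $\mathbb T^n$ with frequencies $\|\xi\|\le N_j$. Let $S_j$ truncate a Fourier series on $\mathbb T^n\times\mathbb T^p$ to
$$\Omega_j=\{(\xi',\nu):\|\xi'\|\le N_j,\ \|\nu\|_\infty\le C_1N_j\}.$$

**Lemma 4.** *Let $j$ be large and $\varphi\in X_{j+1}$. The Fourier coefficients of $P\varphi$ outside $\Omega_j$ have absolute sum at most $e^{-a(j+1)^2}\|\varphi\|_\infty$. The same holds for $P^\circ\varphi$.*

*Proof.* Fix $\kappa'>\kappa$ with $a<\vartheta^2/(4\kappa')$. The cosine substitution and the cutoff change the bounds on derivatives of order $r$ by factors $e^{O(r\log r)}$. Hence the derivatives of order $r\ge1$ of $f_w$, $\chi$ and $\chi g$ along any unit vector are at most $Ce^{\kappa'r^2}$.

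Fix $w$, a frequency $\|\xi\|\le N_{j+1}$, and $\zeta=(\xi',\nu)\notin\Omega_j$. Note that $\|\zeta\|>N_j$. For $b\in\{\chi,\chi g\}$ we estimate
$$I=\int b\,e^{\mathrm i\Phi}\,dx\,dv,\qquad \Phi=\xi\cdot f_w(x,v)-\xi'\cdot x-\nu\cdot v .$$
There is a constant unit vector $e$ with $|\partial_e\Phi|\ge c\|\zeta\|$ on the support of $b$:

- If $\|\nu\|_\infty>C_1\max(N_j,\|\xi'\|)$, take the direction of the largest coordinate of $\nu$. Then $|\partial_e\Phi|\ge\|\nu\|_\infty-\sqrt nM_1\|\xi\|\ge\|\nu\|_\infty/2$.
- Otherwise $\|\xi'\|>N_j$ and $\|\nu\|_\infty\le C_1\|\xi'\|$. Take $e=(\xi'/\|\xi'\|,0)$. Contraction gives $|\partial_e\Phi|\ge\|\xi'\|-\rho\|\xi\|\ge(1-\rho e^\vartheta)\|\xi'\|$.

Put $\psi=\partial_e\Phi/\|\zeta\|$ and $\mathcal Db=\partial_e(b/\psi)$. Integrating by parts $k$ times gives $|I|\le C\|\zeta\|^{-k}\|\mathcal D^kb\|_\infty$. By the product rule, $\mathcal D^kb$ is a sum of at most $(3k+1)^k$ terms
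$$\pm(\partial_e^{r_0}b)\,\psi^{-k-l}\prod_{i=1}^l\partial_e^{r_i}\psi,\qquad r_1,\dots,r_l\ge1,\quad r_0+\dots+r_l=k .$$
We have $|\partial_e^r\psi|\le C^re^{\kappa'r^2}$ for $r\ge1$, and $\sum r_i^2\le k^2$. Therefore
$$|I|\le(Ck)^ke^{\kappa'k^2}\|\zeta\|^{-k}.$$
The choice $k=\lceil\log\|\zeta\|/(2\kappa')\rceil$ yields
$$|I|\le\exp\Big(-(1-o(1))\frac{\log^2\|\zeta\|}{4\kappa'}\Big).$$
The sum of this bound over $\zeta\notin\Omega_j$ is at most $\exp(-(1-o(1))\vartheta^2j^2/(4\kappa'))$.

For $P$, average over $w$ and sum over the $e^{O(j)}$ frequencies of $\varphi$, using $|\hat\varphi(\xi)|\le\|\varphi\|_\infty$. For $P^\circ$, take $\xi=0$ and $b=\chi g$. ∎

### A.2 Expansion over frequency paths

Fix an integer *base level* $J\ge(\log\ell)^{3/4}$. A *path* is an integer sequence $\mathbf j=(j_1,\dots,j_m)$ with
$$j_i\ge\max(j_{i-1}-1,J),\qquad j_0:=J .$$
Step $i$ is a *jump* if this inequality is strict. The *cost* of the path is $c(\mathbf j)=\sum_{\text{jumps }i}j_i^2$, and its *high positions* are $H(\mathbf j)=\{i:j_i>J\}$.

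Let $Q_i=(S_{j_i}-S_{j_i-1})P$ at a jump and $Q_i=S_{j_i}P$ otherwise, with $P^\circ$ in place of $P$ when $i=1$. Then $Q_i(v_i)$ maps $X_{j_{i-1}}$ into $X_{j_i}$. Define
$$F_{\mathbf j}(\mathbf v)=\big[Q_m(v_m)\cdots Q_1(v_1)\mathbf 1\big](0).$$
This is a trigonometric polynomial of degree at most $C_1N_{j_i}$ in each coordinate of $v_i$. Put $B=\ell/a'$, and let $\mathcal J$ be the set of paths of cost at most $B$.

**Lemma 5.** *For large $\ell$,*
$$\Big\|F-\sum_{\mathbf j\in\mathcal J}F_{\mathbf j}\Big\|_\infty\le e^{-\ell},\qquad |\mathcal J|=e^{o(\ell)}.$$
*Each $\mathbf j\in\mathcal J$ has at most $B/J^2$ jumps and satisfies*
$$|H(\mathbf j)|\le B/J,\qquad \sum_{i\in H(\mathbf j)}j_i\le B/2+o(\ell),\qquad \sum_{i\in H(\mathbf j)}\log j_i=o(\ell). \tag{6}$$

*Proof.* By Lemma 4, a jump has operator norm at most $e^{-aj_i^2}$. Any other step has norm at most $1+e^{-aJ^2}$, times $M_0$ if $i=1$. Since $J^2/\log m\to\infty$, it follows that
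$$\|F_{\mathbf j}\|_\infty\le2M_0e^{-a\,c(\mathbf j)}.$$
A path is determined by the positions and levels of its jumps. So for every fixed $\sigma>0$ and large $\ell$,
$$\sum_{\mathbf j}e^{-\sigma c(\mathbf j)}\le\Big(1+\sum_{j>J}e^{-\sigma j^2}\Big)^m\le2. \tag{7}$$

Telescoping the truncations in each factor of (5) now gives the absolutely convergent identity $F=\sum_{\mathbf j}F_{\mathbf j}$. By (7) with $\sigma=(a-a')/2$, the paths outside $\mathcal J$ contribute at most $4M_0e^{-(a+a')B/2}\le e^{-\ell}$. Inequality (7) also gives $|\mathcal J|\le2e^{\sigma B}$ for every fixed $\sigma>0$.

After a jump to level $j>J$, the path visits $j,j-1,\dots$ until it reaches $J$ or jumps again. This descent contributes at most $j$, $j(j+1)/2$ and $j\log j$ to the three quantities in (6), and it costs $j^2$. Summing over the jumps proves the remaining claims. ∎

### A.3 Proof of part (a)

Take $J=\lceil\sqrt B\rceil$. Then $\mathcal J$ contains only the path without jumps. Its operators $S_JP$ and $S_JP^\circ$ on $X_J$ are described by $e^{O(\sqrt\ell)}$ Fourier coefficients, each of modulus at most $M_0$.

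Suppose that these coefficients agree within $e^{-2\ell}$ for two systems. The corresponding operators then differ by at most $e^{-2\ell+O(\sqrt\ell)}$. All partial products have norm at most $2M_0$, so by Lemma 5 the two responses differ by at most $3e^{-\ell}$. Partition the coefficient space into cells of diameter $e^{-2\ell}$ in each coordinate, and keep one response from each occupied cell. ∎

### A.4 Proof of part (b)

Take $J=\lfloor c\log\ell\rfloor$. Let $A(v)=\sum_\nu A_\nu e^{\mathrm i\nu\cdot v}$ be the matrix of $(S_JP)(v)$ on $X_J$ in the Fourier basis. The matrices $A_\nu$ have at most $Ce^{(2n+p)\vartheta J}$ entries in total. Choose $c$ so small that this is at most $\sqrt\ell$.

Fix $\mathbf j\in\mathcal J$, and put
$$H^+=\{1\}\cup H(\mathbf j)\cup\{i\le m:i-1\in H(\mathbf j)\}.$$
At most $1+B/J^2$ elements of $H^+$ are not high. So (6) gives
$$|H^+|=O(\ell/\log\ell),\qquad\sum_{i\in H^+}j_i\le B/2+o(\ell).$$
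Let $\mathcal T_{\mathbf j}$ be the space of trigonometric polynomials in $(v_i)_{i\in H^+}$ with degrees at most $C_1N_{j_i}$. Then
$$\log\dim\mathcal T_{\mathbf j}\le\sum_{i\in H^+}p(\vartheta j_i+C)\le\gamma_1\ell+o(\ell). \tag{8}$$

For $i\notin H^+$ we have $Q_i(v_i)=A(v_i)$. These positions form at most $1+B/J^2$ maximal intervals. Expand in the Fourier basis of $X_J$ at both ends of every such interval. This writes $F_{\mathbf j}$ as a sum of at most
$$(\dim X_J)^{2(1+B/J^2)}=e^{o(\ell)}$$
terms. Each term is an element of $\mathcal T_{\mathbf j}$ times a second factor. The second factor is the product, over the intervals, of one specified entry of the product of the matrices $A(v_i)$ in that interval.

This second factor is a polynomial of degree at most $m$ in the at most $\sqrt\ell$ entries of the $A_\nu$. Its coefficients are functions of $(v_i)_{i\notin H^+}$ that do not depend on the system. Let $W_{\mathbf j}$ be the span of these coefficient functions over all terms. Then
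$$F_{\mathbf j}\in\mathcal T_{\mathbf j}\otimes W_{\mathbf j},\qquad \dim W_{\mathbf j}\le e^{o(\ell)}(m+1)^{\sqrt\ell}=e^{o(\ell)}.$$

Let $V$ consist of the real parts of the elements of $\sum_{\mathbf j\in\mathcal J}\mathcal T_{\mathbf j}\otimes W_{\mathbf j}$. Lemma 5 and (8) prove (b). ∎

### A.5 Proof of part (c)

Keep the space $V$ just constructed, and put $J_1=\lceil(\log\ell)^{3/4}\rceil$.

**Step 1: slices.** Call a product subset of $(\mathbb T^p)^m$ a *slice* if each of its $m$ factors has at most $e^{CJ_1}$ points. Functions in $\mathcal T_{\mathbf j}$ depend on only $O(\ell/\log\ell)$ of the variables. On a slice they therefore span a space of dimension at most
$$\exp\big(O(J_1\ell/\log\ell)\big)=e^{o(\ell)}.$$
It follows that $V$ restricted to any slice has dimension $e^{o(\ell)}$. By Lemma 7 and part (b), each slice $\mathcal S$ contains a set $\mathcal G_{\mathcal S}$ of $e^{o(\ell)}$ points such that
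$$\|F-F'\|_{\mathcal S}\le e^{o(\ell)}\big(\|F-F'\|_{\mathcal G_{\mathcal S}}+e^{-\ell}\big)\quad\text{for all }F,F'\in\mathcal F. \tag{9}$$

**Step 2: sparse grids.** Apply Lemma 5 again, now with base level $J_1$, and call the resulting set of paths $\mathcal J_1$. Let $\mathcal K$ be the set of integer vectors $\mathbf k$ such that, for some $\mathbf j\in\mathcal J_1$, we have $J_1\le k_i\le j_i$ for all $i$. The last bound in (6) gives $|\mathcal K|=e^{o(\ell)}$.

For $j\ge J_1$, Lemma 8 provides an operator $I_j$ on functions on $\mathbb T^p$ with three properties:

- it reads only the values on a grid $G_j$ of at most $(CN_j)^p$ points;
- it reproduces trigonometric polynomials of degree at most $C_1N_j$ in each coordinate;
- its norm is at most $e^{\eta h/2}$.

Put $I_{J_1-1}=0$, $G_{\mathbf k}=\prod_iG_{k_i}$ and
$$\mathcal I=\sum_{\mathbf k\in\mathcal K}\ \bigotimes_{i=1}^m\,(I_{k_i}-I_{k_i-1}).$$
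Then $\mathcal IF_{\mathbf j}=F_{\mathbf j}$ for $\mathbf j\in\mathcal J_1$. Indeed, the terms with some $k_i>j_i$ vanish, and the others telescope to $\bigotimes_iI_{j_i}$.

The operator $\mathcal I$ is a signed sum of at most $|\mathcal K|2^{B/J_1}=e^{o(\ell)}$ operators $\bigotimes_iI_{k_i}$ with $\mathbf k\in\mathcal K$. Each has norm at most $e^{\eta hm/2}$. Applying $\mathcal I$ to the difference of the truncated expansions of $F$ and $F'$ gives
$$\|F-F'\|_\infty\le e^{\eta\ell/2+o(\ell)}\Big(\max_{\mathbf k\in\mathcal K}\|F-F'\|_{G_{\mathbf k}}+e^{-\ell}\Big). \tag{10}$$

**Step 3: counting.** Split $G_{\mathbf k}$ into slices by freezing the variables with $k_i>J_1$. If $\mathbf k\le\mathbf j\in\mathcal J_1$, then by (6) the number of slices is at most
$$\prod_{i\in H(\mathbf j)}(CN_{j_i})^p\le e^{\gamma_1\ell+o(\ell)}.$$
Let $\mathcal G$ be the union of the sets $\mathcal G_{\mathcal S}$ over these slices and all $\mathbf k\in\mathcal K$. Then $|\mathcal G|\le e^{\gamma_1\ell+o(\ell)}$, and (9) and (10) imply (3). ∎

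## Appendix B. Proofs of Theorems 1 and 2

### B.1 Proof of Lemma 1

Apply Proposition 1 with $\ell=\frac12\log T$, and set
$$D=T^{\bar\gamma/2},\qquad L=\lceil\sqrt{T/D}\rceil,\qquad\beta=C\log(T|\mathcal F_0|)=T^{o(1)}.$$
Let $F^\circ\in\mathcal F_0$ be within $3T^{-1/2}$ of the true response. Let $(F_\tau,U_\tau)$ be the pair chosen for block $\tau$, and let $\mathbf v_{\tau j}=\mathbf v_j(U_\tau)$.

**Block noise.** Condition on everything before block $\tau$, including the latent state. By (2), the informative rewards are
$$r_{\tau j}=F^\circ(\mathbf v_{\tau j})+b_{\tau j}+e_{\tau j},$$
where $|b_{\tau j}|\le CT^{-1/2}$ and $e_{\tau j}$ has conditional mean zero.

Fix weights $y_j$ on the informative positions. Changing the process noise at position $i$ of the block changes $\sum_jy_je_{\tau j}$ by at most $C\sum_{j>i}|y_j|\rho^{j-i}$, with $i$ and $j$ here counted from the start of the block. As in [11], Young's convolution inequality bounds the sum of the squares of these numbers by $C\|y\|^2$. The bounded differences inequality [5] and Assumption 3 then give, for a constant $\sigma$,
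$$\mathbb E\Big[\exp\Big(\sum_jy_je_{\tau j}\Big)\,\Big|\,\text{past}\Big]\le e^{\sigma^2\|y\|^2/2}. \tag{11}$$

**Confidence sets.** For $F\in\mathcal F_0$ put $\Delta=F-F^\circ$ and $Q=\sum\Delta^2$, where sums run over the informative positions of completed blocks. By (11), the process $\exp(\lambda\sum\Delta e-\lambda^2\sigma^2Q/2)$ is a supermartingale over blocks. Take $\lambda=1/(4\sigma^2)$. Ville's inequality and a union bound show that, with probability at least $1-1/T$,
$$\sum\Delta e\le Q/8+4\sigma^2\log(T|\mathcal F_0|)$$
for all $F\in\mathcal F_0$ and all blocks. Also $2\sum\Delta b\le Q/4+C$. On this event,
$$\mathcal L(F)-\mathcal L(F^\circ)=Q-2\sum\Delta b-2\sum\Delta e\ge Q/2-\beta .$$
Thus $F^\circ$ always lies in $\mathcal C$, and every member of $\mathcal C$ has $Q\le4\beta$.

**Regret decomposition.** Cut any comparator sequence into the same blocks, and apply (2) to it and to the learner. The noninformative rounds, the approximation errors and the failure event cost at most $C(mT/L+m+L+\sqrt T)$. By optimism, the rest of the regret is at most the expectation, on the good event, of
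$$Y=\sum_{\tau,j}(F_\tau-F^\circ)(\mathbf v_{\tau j}).$$

**Bounding $Y$.** An Auerbach basis of $V$ gives features $\phi(\mathbf v)\in[-1,1]^{\dim V}$ such that each $G\in V$ equals $\langle\theta,\phi\rangle$ with $\|\theta\|_\infty\le\|G\|_\infty$. So $F_\tau-F^\circ$ is within $2T^{-1/2}$ of some $\langle\theta_\tau,\phi\rangle$ with $\|\theta_\tau\|^2\le CD$.

Let $\Sigma_\tau=D^{-1}I+\sum\phi\phi^\top$, summed over the informative positions of the first $\tau$ blocks. The bound $Q\le4\beta$ gives
$$\theta_\tau^\top\Sigma_{\tau-1}\theta_\tau\le C\beta .$$
The total increase of $\log\det\Sigma_\tau$ is at most $CD\log T$. Hence at most $CD\log T$ blocks more than double the determinant, and each of them contributes at most $2M_0L$ to $Y$.

In every other block $\Sigma_\tau\preceq2\Sigma_{\tau-1}$, and therefore
$$\sum_j\phi(\mathbf v_{\tau j})^\top\Sigma_{\tau-1}^{-1}\phi(\mathbf v_{\tau j})\le2\operatorname{tr}(I-\Sigma_\tau^{-1}\Sigma_{\tau-1})\le2\log\frac{\det\Sigma_\tau}{\det\Sigma_{\tau-1}} .$$
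Cauchy–Schwarz now yields
$$Y\le C\big(LD\log T+\sqrt{\beta DT\log T}+\sqrt T\big).$$
Every term in the regret is at most $\sqrt{DT}\,T^{o(1)}=T^{1/2+\bar\gamma/4+o(1)}$. ∎

### B.2 Proof of Lemma 2

Given the past, each recorded reward is sub-Gaussian with a constant parameter, and its mean satisfies (2). By Azuma's inequality and a union bound, all averages are within $Ce^{-\ell}$ of the true response $F$ with probability at least $1-1/T$. On this event $\|\hat F-F\|_{\mathcal G}\le Ce^{-\ell}$, so (3) gives $\|\hat F-F\|_\infty\le CKe^{-\ell}$.

Consider any sequence of length at most $T$, played from any state. By (2), its expected reward differs from the sum of $\hat F$ over its words by at most $C(m+KTe^{-\ell})$. This proves the planning bound. Exploration adds at most $2M_0T_0$ to the regret. ∎

### B.3 Proof of Lemma 3

**The systems.** Put $\alpha=e^{-\sqrt k}$ and $\delta=\delta_k=\alpha\varrho^k$. Let $\omega$ be a cutoff on $\mathbb R$ from Lemma 6, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. The functions
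$$b_j(s)=\omega(10ks-5j),\qquad 0\le j\le k,$$
have disjoint supports.

The secret is $\theta=(\theta_1,\dots,\theta_k)$. Its entries are independent, and $\theta_j$ is uniform on the cube $\frac j{2k}e_1+[-\frac1{10k},\frac1{10k}]^p$. Define
$$\Gamma_j(s,u)=b_{j-1}(s)\,b_j(u^1),\qquad \Psi_\theta(s,u)=\Big(1-\sum_{j=1}^k\Gamma_j,\ \sum_{j=1}^k\Gamma_j\cdot(u-\theta_j)\Big)\in\mathbb R^{1+p}.$$
Note that $\|\Psi_\theta\|\le1+2\sqrt p$.

Let $w_t\in\mathbb R^{1+p}$ have a density from Lemma 6, supported in the ball of radius $(1-\varrho)/(1+2\sqrt p)$. Its characteristic function at $\zeta$ has modulus at most $\psi(\|\zeta\|)$, where
$$\psi(r)=\min(1,Ce^{-c\sqrt r}).$$
Let $z_t$ be standard Gaussian. Write the state as $(x^1,y,\dots)$, and set
$$f_w(x,u)=\Big((1-\rho)u^1,\ \ \varrho y+\alpha\big\langle w,\Psi_\theta\big(\tfrac{x^1}{1-\rho},u\big)\big\rangle,\ \ 0,\dots,0\Big),$$
$$g(x,u)=\varepsilon\,b_0(u^1)\cos(y/\delta).$$

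These systems belong to the class when $k$ is large:

- The image of $\mathcal X\times\mathcal U$ has norm at most $(1-\rho)+\varrho+\alpha\le1$.
- We have $\|D_xf_w\|\le\varrho+C\alpha k\le\rho$.
- The derivatives of $g$ of order $r$ are at most $\varepsilon C_0^{r+1}(r!)^2\delta^{-r}$. This defines $C_0$, and (4) bounds them by $M_r$.
- The derivatives of order $r$ of the nonlinear term of $f_w$ are at most $\alpha C^{r+1}(r!)^2k^r$. For $0<\kappa''<\kappa$ we have $M_r\ge c\,C^{r+1}(r!)^2e^{\kappa''r^2}$. So it suffices that $\alpha\le c\exp(-\log^2k/(4\kappa''))$, which holds.

Condition (4) with $r=1$ also shows that $\varepsilon$ is exponentially small in $k$.

Put $\Psi_t=\Psi_\theta(u^1_{t-1},u_t)$, with $u_0=0$. Then $|y_t|\le\alpha$ for all $t$, and
$$y_t/\delta=\sum_{i=0}^{t-2}\varrho^{\,i-k}\langle w_{t-1-i},\Psi_{t-1-i}\rangle. \tag{12}$$
Along the repeated cycle $0,\theta_1,\dots,\theta_k$, we have $\Psi_t=0$ whenever some $\theta_j$ is played. Hence $|y_t|\le\delta$ whenever $0$ is played. All other rounds have mean reward zero, so
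$$\mathrm{OPT}_T\ge\frac{\varepsilon T}{2(k+1)}. \tag{13}$$

**The phase is nearly uniform.** Say that round $t$ has *type* $j$ if $\Gamma_j(u_{t-1}^1,u_t)\ge1/2$. Types depend on the actions and not on $\theta$. They have the following properties.

- A round of type $j$ has $\|\Psi_t\|\ge\frac12\|u_t-\theta_j\|$ and $r_t=z_t$.
- An untyped round has $\|\Psi_t\|\ge\frac12$.
- Consecutive typed rounds have consecutive types. So at most $k$ typed rounds occur in a row.

Put $k'=k-\lceil\sqrt k\rceil$. For $t\le k+1$ let $\Lambda_t=1$. For $t\ge k+2$, let $t'$ be the last untyped round before $t$, and define
$$\Lambda_t=\begin{cases}\psi\big(\frac12\varrho^{\,k'-k}\big)&\text{if }t-1-t'\le k',\\[4pt] \prod_{i=0}^{k'}\psi\big(\tfrac12\varrho^{\,i-k}\|u_{t-1-i}-\theta_{j(i)}\|\big)&\text{otherwise,}\end{cases}$$
where $j(i)$ is the type of round $t-1-i$. Thus $\Lambda_t$ is a function of $\theta$ and the actions alone.

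Fix $\theta$ and any policy. Given $(u_{1:t},r_{1:t-1})$, the likelihood of the process noises does not involve $w_{t'},\dots,w_{t-1}$. This is because rewards up to round $t'$ depend only on earlier process noise, and the later ones equal $z_{t'+1},\dots,z_{t-1}$. So these noises keep their prior law and stay independent of each other and of the earlier ones. By (12) and the monotonicity of $\psi$,
$$\big|\mathbb E_\theta\big[e^{\mathrm ily_t/\delta}\mid u_{1:t},r_{1:t-1}\big]\big|\le\Lambda_t\quad\text{for every integer }l\ne0. \tag{14}$$

Now fix the actions and average over $\theta$. The types $j(i)$ are distinct, each $\theta_j$ has density $(5k)^p$, and $\psi(\|\cdot\|)$ is integrable on $\mathbb R^p$. So in the second case the average of $\Lambda_t$ is at most
$$\prod_{i=0}^{k'}\big(Ck\varrho^{\,k-i}\big)^p=\exp\big(-p\hat hk^2/2+O(k\log k)\big)=:q_k .$$
In the first case $\Lambda_t\le C\exp(-c\varrho^{-\sqrt k/2})\le q_k$. Put $Z_\theta(u_{1:T})=\sum_t\Lambda_t\in[0,T]$. For every action sequence we obtain
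$$\operatorname{avg}_\theta Z_\theta(u_{1:T})\le\bar z:=k+1+q_kT. \tag{15}$$

**Information.** We compare with a reference law, as in [2]. Under $\mathbb P_0$, the phases $y_t/\delta$ are replaced by independent uniform angles.

Let $\mathsf n$ be the standard normal density and let $\varepsilon'=\varepsilon b_0(u_t^1)$. Under either law, the conditional density of $r_t$ at $r$ is the average over the phase $\varphi$ of
$$\mathsf n(r)\exp\big(r\varepsilon'\cos\varphi-\tfrac12\varepsilon'^2\cos^2\varphi\big).$$
Expanding the exponential shows that its nonconstant Fourier coefficients have absolute sum at most $e^{\varepsilon|r|+\varepsilon^2/2}-1$. By (14), the two conditional densities therefore differ by at most
$$\Lambda_t\,\mathsf n(r)\big(e^{\varepsilon|r|+\varepsilon^2/2}-1\big).$$
Both densities are at least $\mathsf n(r)e^{-|r|-1/2}$. So their $\chi^2$-divergence is at most $C\varepsilon^2\Lambda_t^2\le C\varepsilon^2\Lambda_t$. The chain rule and (15) give
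$$\operatorname{avg}_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le C\varepsilon^2\bar z .$$

**Conclusion.** By (14) with $l=1$, the learner's expected total reward is at most $\varepsilon\,\mathbb E_\theta Z_\theta(u_{1:T})$. Applying this to a fixed sequence also gives $\mathrm{Val}(\hat u_{1:T})\le\varepsilon Z_\theta(\hat u_{1:T})$.

For either the played or the output sequence, Pinsker's inequality, Jensen's inequality and (15) yield
$$\operatorname{avg}_\theta\mathbb E_\theta Z_\theta\le\bar z+CT\sqrt{\varepsilon^2\bar z}=O(T/k^2).$$
The last step uses $k^3\le T\le(k^4\varepsilon^2q_k)^{-1}$. Comparing with (13) proves the first claim.

**Without process noise.** Keep the first state coordinate, and use
$$y_{t+1}=\varrho y_t+c_0\alpha\|\Psi_t\|^2,\qquad g=\varepsilon\,\omega(y/\delta),\qquad c_0=\frac{1-\varrho}{(1+2\sqrt p)^2}.$$
Membership in the class and (13) follow as before.

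Let $\Lambda_t=\mathbf 1\{y_t\le2\delta\}$, and let $\mathbb P_0$ have rewards $z_t$. The mean reward in round $t$ is at most $\varepsilon\Lambda_t$, and the divergence in that round is at most $\varepsilon^2\Lambda_t/2$.

For $t\ge k+2$, the event $\Lambda_t=1$ forces $\|\Psi_{t-1-i}\|\le C\varrho^{(k-i)/2}<1/2$ for all $i\le k'$. These rounds are then typed, and $\|u_{t-1-i}-\theta_{j(i)}\|\le2C\varrho^{(k-i)/2}$. So (15) holds with $q_k=\exp(-p\hat hk^2/4+O(k\log k))$, and the conclusion follows in the same way. ∎

### B.4 Proof of Theorem 1

**Upper bounds.** These are trivial for $\kappa=\infty$. Otherwise combine Proposition 1(c) with Lemma 2.

- The choice $e^\ell=T^{1/(2+\bar\gamma+\eta)}$ gives $T_0\le T$ for large $T$, and $\mathcal E_T\le CT^{-(1-\eta)/(2+\bar\gamma+\eta)}$.
- The choice $e^\ell=T^{1/(3+\bar\gamma)}$ gives $\mathcal R_T\le T^{(2+\bar\gamma+\eta)/(3+\bar\gamma)+o(1)}$.

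For $\gamma\le1$, bound the regret by Lemma 1 instead. Finally let $\bar\gamma\downarrow\gamma$ and $\eta\downarrow0$.

**Lower bounds.** For $\kappa=0$, take $f=0$, Gaussian reward noise, and $g=\pm\frac14T^{-1/2}u^1$. The two laws of the history have divergence at most $1/8$. Pinsker's inequality gives $\mathcal R_T\ge c\sqrt T$ and $\mathcal E_T\ge c/\sqrt T$.

For $\kappa>0$, fix $0<\kappa'<\kappa''<\kappa$ and $\varrho<\rho$, and put
$$\varepsilon_k=\exp\big(-\hat h^2k^2/(4\kappa')\big).$$
We have $M_r\ge c\,C_0^{r+1}(r!)^2e^{\kappa''r^2}$ for all $r$, and
$$e^{\kappa''r^2}\delta_k^{\,r}\ge\exp\big(-(\hat hk+\sqrt k)^2/(4\kappa'')\big).$$
So $\varepsilon_k$ satisfies (4) for large $k$. Moreover $q_k=\varepsilon_k^{\gamma'+o(1)}$, where $\gamma'=2p\kappa'/\hat h$.

Take the least $k$ with $T\le(k^4\varepsilon_k^2q_k)^{-1}$. Then $k=\Theta(\sqrt{\log T})$ and $\varepsilon_k=T^{-1/(2+\gamma')+o(1)}$. Apply Lemma 3, and let $\kappa'\uparrow\kappa$ and $\varrho\uparrow\rho$. Without process noise, $\gamma'$ is halved. ∎

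### B.5 Proof of Theorem 2

For the lower bound, $\varepsilon_k=c\,\delta_k^s$ satisfies (4). The least $k$ with $T\le(k^4\varepsilon_k^2q_k)^{-1}$ is $(1+o(1))\sqrt{2\log T/(p\hat h)}$. For this $k$,
$$\log(1/\varepsilon_k)=(s+o(1))\sqrt{2\hat h\log T/p}.$$
Apply Lemma 3 and let $\varrho\uparrow\rho$.

For the upper bound, contraction gives $|F(\mathbf v)-F(\mathbf v')|\le C\sum_i\rho^i\|v_i-v_i'\|$. Let $\mathcal G$ be the product grid with mesh $e^{-\ell}\rho^{-i}$ in $v_i$. It satisfies (3) with $K=Cm$, and
$$|\mathcal G|\le\exp\big(p\ell^2/(2h)+O(\ell)\big).$$
For $\ell=(1-\eta)\lambda_T$ with $\eta\in(0,1)$, we have $T_0\le T^{1-\eta}$ for large $T$. Apply Lemma 2 and let $\eta\downarrow0$. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 6 (Gevrey cutoffs; [10, Sections 1.3–1.4]).** *In every dimension there is a function with values in $[0,1]$, equal to $1$ on the closed unit ball and supported in the open ball of radius $2$, whose derivatives of order $r$ are at most $C^{r+1}(r!)^2$.*

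Rescaling and normalizing such a function gives a probability density supported in any prescribed ball. Integrating by parts about $c\sqrt{\|\zeta\|}$ times bounds its characteristic function at $\zeta$ by $Ce^{-c\sqrt{\|\zeta\|}}$.

**Lemma 7 (Fekete points).** *Let $W$ be a $D$-dimensional space of functions on a finite set. There is a set $\mathcal G$ of $D$ points such that $\|G\|_\infty\le D\|G\|_{\mathcal G}$ for all $G\in W$.*

*Proof.* Choose the points to maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, the associated Lagrange basis is bounded by $1$. ∎

**Lemma 8 (Discrete de la Vallée Poussin means).** *Fix $\eta>0$. For every integer $N\ge1$ there is a linear operator on bounded functions on $\mathbb T^p$ that reads only a grid of at most $(CN)^p$ points, reproduces trigonometric polynomials of degree at most $N$ in each coordinate, and has norm at most $(1+\eta)^{p/2}$.*

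*Proof.* By taking tensor products, it suffices to treat $p=1$. Put $A=\lceil N/\eta\rceil$, $R=2A+2N+1$ and $t_r=2\pi r/R$. With $D_A(t)=\sum_{|l|\le A}e^{\mathrm ilt}$, define
$$I\varphi(t)=\frac1R\sum_{r=1}^R\varphi(t_r)\,\frac{D_A(t-t_r)D_{A+N}(t-t_r)}{2A+1}.$$
The kernel has Fourier coefficients equal to $1$ on $[-N,N]$. The grid average is exact for degrees below $R$, so $I$ reproduces polynomials of degree at most $N$. By Cauchy–Schwarz and the same exactness,
$$\|I\|\le\sqrt{\frac{2A+2N+1}{2A+1}}\le\sqrt{1+\eta}.\qquad∎$$
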